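# Short Proofs of Two Dudley-Type Maximal Inequalities for Heavy-Tailed Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the main theorem of Ding, Li and Xue, which bounds an expected empirical process by its expected $L^{1+\kappa}(\mathbb P_n)$ covering entropy. The original proof, like its classical predecessors, estimates the random empirical radius of the function class. This takes a second symmetrization, the Rademacher contraction theorem and an implicit inequality. We show that the radius need not be estimated. An algebraic identity introduces a negative quadratic term before symmetrization, and nets made of least-norm points carry that term through the chain without loss. We also give a short proof of the companion inequality for weighted uniform entropy. Both theorems are recovered in their full parameter ranges, with smaller constants, and no result from empirical process theory is invoked.

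*MSC2020 Subject Classifications:* 60E15, 62G08.
*Keywords and phrases:* Maximal inequality, Heavy tails, Covering entropy, Offset Rademacher process.

## 1 Introduction

Convergence rates of empirical risk minimizers are usually derived from *local* maximal inequalities, whose bounds improve when the indexing functions are small in a population norm. Standard versions [GK06, VW11, CCK14] need a bounded or square-integrable envelope and a convergent entropy integral. Ding, Li and Xue [DLX26] removed both requirements. Their main result, Theorem 3.1, needs only an $L^{1+\kappa}(P)$ bound on the class and an integrable envelope, and it drives their analysis of deep Huber and quantile regression.

The difficulty in that theorem is a mismatch of norms. The size of the functions is measured under $P$, whereas the covers are taken under $\mathbb P_n$. The proof in [DLX26] passes from one to the other through the contraction theorem [LT91, Theorem 4.12] and a self-bounding argument. This raises our first question:

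> *(Q1) Can the inequality be proved without estimating the empirical radius of the class?*

A companion result, [DLX26, Theorem 3.6], uses weighted uniform entropy and underlies their rates for least squares. Its proof combines symmetrization, truncation and a Bennett-type bound, and then applies Hölder's inequality to a product of two entropy sequences. This leads to a second question:

> *(Q2) Is there an equally direct proof of the weighted inequality?*

### 1.1 Our Main Contributions

1. **Expected covering entropy.** Theorem 3.1 answers (Q1) affirmatively. It implies [DLX26, Theorem 3.1] with the stated numerical constants (Corollary 3.2). The proof uses one symmetrization, Jensen's inequality and $\cosh t\le e^{t^2/2}$. Table 1 lists the steps that are removed.

2. **Weighted uniform entropy.** Theorem 3.5 answers (Q2) affirmatively and implies [DLX26, Theorem 3.6]. Its proof needs no symmetrization, and the product of entropies never arises.

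*Table 1: Ingredients of the proofs.*

| | Symmetrizations | Contraction theorem | Implicit inequality | Chaining |
|---|---|---|---|---|
| [VW11, Theorem 2.1] (bounded, $L^2$) | Two | Yes | Yes | Quoted |
| [DLX26, Theorem 3.1] | Two | Yes | Yes | Tail bounds, incomplete Gamma estimate |
| Theorem 3.1 below | One | No | No | One recursion in expectation |

### 1.2 Organization

Section 2 explains the idea and its relation to earlier work. Section 3 states the results, and Section 4 concludes. Complete proofs appear in the supplement, where Sections S1–S3 contain everything needed for the main theorem.

### 1.3 Notations and Terminologies

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $\mathbb P_n$. Let $\mathcal F$ be a nonempty class of measurable functions with measurable envelope $F$, and put $\|\mathbb P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|$.

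**Covering number:** $\mathcal N(x,\mathcal F,d)$ is the least number of closed $d$-balls of radius $x$, centered in $\mathcal F$, that cover $\mathcal F$.

**Norms:** For a weight $w>0$, let $\|f\|_{L^\infty(w)}=\sup_x w(x)|f(x)|$. On $\mathbb R^n$ we use the normalized quantities $|u|_p=(n^{-1}\sum_i|u_i|^p)^{1/p}$ and $\langle u,u'\rangle=n^{-1}\sum_iu_iu_i'$.

**Measurability:** In Theorem 3.1 and Corollary 3.2 we follow the usual convention that the random covering numbers and the suprema over the class are measurable. This is automatic for countable classes. A convention of this kind is implicit in [DLX26] and cannot be dropped (Remark 3.4). Theorem 3.5 does not need it and is stated for the outer expectation $\mathbb E^*$.

## 2 Overview of Main Results

### 2.1 Avoiding the Empirical Radius

Consider a class $\mathcal G$ with $|g|\le M$ and $Pg^2\le v$. After symmetrization and chaining [Dud67], a coarsest net of size $N$ contributes
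$$\sqrt{\frac{2\log N}{n}\,\sup_{g\in\mathcal G}\mathbb P_ng^2}.$$
The net depends on the sample, so the supremum cannot simply be replaced by $v$. In [GK06, VW11, CCK14, DLX26] it is bounded in terms of the very process being estimated, and the resulting inequality is then solved. The recent exposition [vdL26] also goes through the empirical radius.

We start instead from the identity
$$(\mathbb P_n-P)g=2\lambda Pg^2+(\mathbb P_n-P)(g+\lambda g^2)-\lambda(\mathbb P_n+P)g^2. \tag{1}$$
Each term on the right is easy to handle when $0<\lambda\le1/(2M)$.

- The first is at most $2\lambda v$.
- The second is indexed by a $2$-Lipschitz image of $\mathcal G$, so covers of $\mathcal G$ can be used for it directly.
- The third is nonpositive and survives symmetrization. It cancels the variance of each point of the coarsest net, however large that variance is.

Rademacher processes with a negative quadratic term are the *offset* processes of Rakhlin and Sridharan [RS14] and Liang, Rakhlin and Sridharan [LRS15]. The latter is the closest precedent for our argument. We borrow its method of symmetrization (Theorem 3 there; see also [ZH16, Lemma 5]), its finite-class bound (Lemma 5) and its idea of chaining below a coarse scale (Lemma 6).

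In that work the offset comes from the curvature of the loss. Here there is no loss function, and (1) creates the offset at the price $2\lambda v$. We also shorten the offset argument in two places. First, we keep the map $g\mapsto g+\lambda g^2$ inside the process, whereas [LRS15, KRV24] remove nonlinear terms by contraction. Second, earlier chains give up part of the offset when they compare the norm of a function with that of its approximant [LRS15, ZH16, JPR25]. We represent each covering ball by its point of least norm, which makes this comparison immediate.

### 2.2 Weighted Uniform Entropy

For the second theorem the covers are deterministic. As in [DLX26], we intersect two covers of doubly exponential size, a standard device from generic chaining [Tal21]. The simplification lies in the bound for a finite class, Lemma S4.1. For $m\ge2$ such a bound is due to Kuchibhotla and Patra [KP22, Proposition B.1], and it was sharpened in [BK25]. We obtain it for all $m>1$ from a scalar exponential inequality in the spirit of Catoni [Cat12].

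## 3 The Maximal Inequalities

### 3.1 Maximal Inequality with Expected $L^{1+\kappa}(\mathbb P_n)$ Covering Entropy

Write
$$N(x)=\mathcal N(x,\mathcal F,L^{1+\kappa}(\mathbb P_n)),\qquad H(x)=\mathbb E\log(2N(x)).$$

**Theorem 3.1.** Let $\kappa\in(0,1]$ and $\sigma>0$, and suppose $\|f\|_{L^{1+\kappa}(P)}\le\sigma$ for all $f\in\mathcal F$. Then for all $M,r>0$ and $0<\epsilon\le4r$,
$$
\begin{aligned}
\mathbb E\|\mathbb P_n-P\|_{\mathcal F}\le{}&4\epsilon+32\sqrt{\frac{2M^{1-\kappa}}{n}}\int_{\epsilon/8}^{r/2}\sqrt{\frac{H(x)}{x^{1-\kappa}}}\,dx\\
&+6\sqrt{\frac{M^{1-\kappa}\sigma^{1+\kappa}H(r)}{n}}+\frac{8MH(r)}{n}+2\mathbb E[F\,\mathbb I(F>M)].
\end{aligned}\tag{2}
$$

The coarse radius $r$ is free. One choice of it gives the main theorem of Ding, Li and Xue.

**Corollary 3.2 ([DLX26, Theorem 3.1]).** Under the same assumptions, put $s=\sigma\wedge\frac14$. For every $M>0$,
$$
\begin{aligned}
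\mathbb E\|\mathbb P_n-P\|_{\mathcal F}\le{}&52.8172\sqrt{\frac{M^{1-\kappa}}n}\sqrt{\lceil\log_2(1/s)\rceil}\;s^{\frac{1+\kappa}2}\\
&+\inf_{0<\epsilon<s}\Bigl[4\epsilon+60.34\sqrt{\frac{M^{1-\kappa}}n}\int_{\epsilon/8}^{s/2}\sqrt{\frac{\mathbb E\log N(x)}{x^{1-\kappa}}}\,dx\Bigr]\\
&+6\sqrt{\frac{M^{1-\kappa}\sigma^{1+\kappa}H(s/4)}n}+\frac{32MH(s/4)}n+2\mathbb E[F\,\mathbb I(F>M)].
\end{aligned}\tag{3}
$$

**Remark 3.3 (Comparison of constants).** The proof shows that the factor $52.8172\sqrt{\lceil\log_2(1/s)\rceil}$ in (3) can be replaced by $27$, so the logarithm is unnecessary. The constants $60.34$ and $32$ can be replaced by $46$ and $8$.

**Remark 3.4 (Measurability).** Inequality (3) is written with $\mathbb E^*$ in [DLX26]. The proof there conditions on the sample and then integrates, which requires measurability just as ours does. The example of Durst and Dudley [DD80] shows that this cannot be avoided.

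Under the continuum hypothesis, well-order $[0,1]$ so that all proper initial segments are countable. Let $\mathcal F$ consist of their indicators, and let $P$ be uniform. Then $P|f|=0$ for all $f$ and $N(x)\le n+1$, yet $\|\mathbb P_n-P\|_{\mathcal F}=1$. With $F=M=1$ and $\sigma=1/4$, the right side of (3) tends to zero.

### 3.2 Maximal Inequality with Weighted $L^\infty$ Covering Entropy

Let $m>1$, $p=1+\kappa=m\wedge2$ and $q=1-1/m$. With $R=\|F\|_{L^\infty(w)}$, define
$$I_p(a)=\int_0^{2\sigma}\bigl(1+[\log\mathcal N(x,\mathcal F,L^p(P))]^a\bigr)dx,\qquad I_\infty(a)=\int_0^{2R}\bigl(1+[\log\mathcal N(x,\mathcal F,L^\infty(w))]^a\bigr)dx.$$

**Theorem 3.5.** Suppose $\sup_{f\in\mathcal F}\|f\|_{L^p(P)}\le\sigma$, $1/w\in L^m(P)$ and $R<\infty$. Then
$$\mathbb E^*\|\mathbb P_n-P\|_{\mathcal F}\le\frac{48}{\sqrt n}\,I_2(1/2)+\frac{48}{\kappa}\,\frac{\|1/w\|_{L^m(P)}}{n^{q}}\,I_\infty(q), \tag{4}$$
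where the first term is omitted when $m\le2$.

**Remark 3.6 (Comparison with [DLX26, Theorem 3.6]).** Under the same assumptions, the bound proved there is
$$\frac{127.63}{\kappa}\,\frac{\|1/w\|_{L^p(P)}^{(1-\kappa)/2}}{n^{\kappa/p}}\,I_p(\kappa/p)^{\frac{1+\kappa}2}I_\infty(\kappa/p)^{\frac{1-\kappa}2}+\frac{104.37}{\kappa}\,\frac{\|1/w\|_{L^m(P)}}{n^{q}}\,I_\infty(q).$$
For $m>2$ we have $\kappa=1$, and this is (4) with larger constants. For $m\le2$ its second term alone dominates the right side of (4).

### 3.3 Proof Sketch for Theorem 3.1

**Step 1. Symmetrization with an offset.** Truncate at level $M$ and symmetrize (1). This leaves the process $Z(u)=\langle\xi,u+\lambda u^2\rangle-\lambda|u|_2^2$, where $\xi$ is a vector of random signs.

**Step 2. Least-norm nets.** Moving $u$ to the least-norm point of its covering ball can only increase the term $-\lambda|u|_2^2$. So the only cost of the move is an ordinary Rademacher increment.

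**Step 3. Chaining.** These increments add up to the entropy integral. On the coarsest net, $\mathbb E_\xi e^{\lambda nZ(u)/2}\le1$ for every $u$, so no radius appears.

**Step 4. Choice of $\lambda$.** Balancing the cost of the coarsest net against the first term of (1) gives the two terms of (2) that contain $H(r)$.

## 4 Conclusion

Both maximal inequalities of [DLX26] follow from the exponential bound on a finite maximum, applied once per scale. For the main theorem, identity (1) uses the population bound before any random net is chosen, and this is what removes the contraction and self-bounding steps. Since the bounds proved here imply the original ones, they can be substituted wherever those are applied.

---

# Supplementary Material

## S1 Auxiliary Inequalities

Let $Y_1,\dots,Y_k$ be integrable, with $k\le e^h$. Suppose that for some $t>0$ we have $\mathbb Ee^{tY_j}\le e^c$ for all $j$. Jensen's inequality gives
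$$\mathbb E\max_jY_j\le\frac1t\log\sum_j\mathbb Ee^{tY_j}\le\frac{h+c}t. \tag{S1}$$
Let $\xi=(\xi_1,\dots,\xi_n)$ be independent uniform signs. For $u\in\mathbb R^n$,
$$\mathbb Ee^{t\langle\xi,u\rangle}=\prod_i\cosh(tu_i/n)\le e^{t^2|u|_2^2/(2n)}. \tag{S2}$$
Suppose $U$ consists of at most $e^h$ vectors with $|u|_2\le\rho$, where $h,\rho>0$. Taking $t=\sqrt{2nh}/\rho$ in (S1) and (S2) gives
$$\mathbb E\max_{u\in U}\langle\xi,u\rangle\le\rho\sqrt{2h/n}. \tag{S3}$$

## S2 Proof of Theorem 3.1

Assume the right side of (2) is finite. Put $p=1+\kappa$, $v=M^{2-p}\sigma^p$ and $h(x)=\log(2N(x))$. Fix $0<\lambda\le1/(2M)$ and let $\psi(y)=y+\lambda y^2$, applied to vectors coordinatewise. The map $\psi$ is $2$-Lipschitz on $[-M,M]$, and $\psi(0)=0$.

**Step 1. Symmetrization with an offset.** Let $\mathcal G=\{\pm f\,\mathbb I(F\le M):f\in\mathcal F\}$. Every $g\in\mathcal G$ satisfies $|g|\le M$ and $Pg^2\le M^{2-p}P|g|^p\le v$. Moreover,
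$$\mathbb E\|\mathbb P_n-P\|_{\mathcal F}\le\mathbb E\sup_{g\in\mathcal G}(\mathbb P_n-P)g+2\mathbb E[F\,\mathbb I(F>M)]. \tag{S4}$$
Let $(X_i')$ be an independent copy of the sample, and write $g_i=g(X_i)$ and $g_i'=g(X_i')$. By identity (1) and Jensen's inequality,
$$\mathbb E\sup_{g\in\mathcal G}(\mathbb P_n-P)g\le2\lambda v+\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\Bigl[\bigl(\psi(g_i)-\psi(g_i')\bigr)-\lambda\bigl(g_i^2+(g_i')^2\bigr)\Bigr].$$
Exchanging $X_i$ and $X_i'$ changes the sign of the first bracket and leaves the second unchanged. We may therefore multiply the first bracket by an independent sign $\xi_i$. Splitting the supremum into its two identically distributed halves gives
$$\mathbb E\sup_{g\in\mathcal G}(\mathbb P_n-P)g\le2\lambda v+2\,\mathbb E\max_{u\in K}Z(u),\qquad Z(u)=\langle\xi,\psi(u)\rangle-\lambda|u|_2^2, \tag{S5}$$
where the compact set $K\subseteq[-M,M]^n$ is the closure of $\{(g_1,\dots,g_n):g\in\mathcal G\}$.

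**Step 2. Least-norm nets.** Let $r_j=2^{-j}r$, and let $J\ge0$ be the largest integer with $r_J\ge\epsilon/4$. Then $r_J<\epsilon/2$, and the intervals $[r_j/2,r_j]$ for $1\le j\le J$ lie in $[\epsilon/8,r/2]$. Since $H$ is nonincreasing and the right side of (2) is finite, $H(r_j)<\infty$ for $0\le j\le J$. Fix a sample for which these $h(r_j)$ are finite.

Truncation does not increase $L^p(\mathbb P_n)$ distances. So $K$ is covered by at most $e^{h(r_j)}$ closed $|\cdot|_p$-balls of radius $r_j$ centered in $K$. In each ball, **choose a point of $K$ with the least $|\cdot|_2$-norm**, and let $T_j$ be the set of chosen points. Every $u\in K$ then has a representative $\pi_ju\in T_j$ with
$$|u-\pi_ju|_p\le2r_j,\qquad|\pi_ju|_2\le|u|_2.$$
Put $\Delta_ju=\psi(u)-\psi(\pi_ju)$. The second property gives
$$Z(u)\le Z(\pi_ju)+\langle\xi,\Delta_ju\rangle. \tag{S6}$$
The coordinates of $\Delta_ju$ are at most $4M$ in absolute value, so the first property gives
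$$|\Delta_ju|_1\le|\Delta_ju|_p\le4r_j,\qquad|\Delta_ju|_2^2\le(4M)^{2-p}(4r_j)^p=16M^{2-p}r_j^p. \tag{S7}$$

**Step 3. Chaining.** Let $S_j=\mathbb E_\xi\max_{u\in T_j}Z(u)$. At the finest scale, (S6) and the first bound in (S7) give
$$\mathbb E_\xi\max_{u\in K}Z(u)\le S_J+4r_J\le S_J+2\epsilon.$$
For $1\le j\le J$, apply (S6) at level $j-1$ to the points of $T_j$. By (S3), (S7) and $r_{j-1}^p\le4r_j^p$,
$$S_j\le S_{j-1}+8\sqrt{\frac{2M^{2-p}r_j^p\,h(r_j)}n}.$$
At the coarsest scale, (S2) and $|\psi(u)|_2\le2|u|_2$ give $\mathbb E_\xi e^{tZ(u)}\le\exp\{(2t^2/n-t\lambda)|u|_2^2\}$. This bound equals $1$ at $t=\lambda n/2$, so (S1) yields
$$S_0\le\frac{2h(r)}{\lambda n}.$$

**Step 4. Choice of $\lambda$.** Add the bounds of Step 3 and average over the sample, using $\mathbb E\sqrt{h(x)}\le\sqrt{H(x)}$. Then (S5) becomes
$$\mathbb E\sup_{g\in\mathcal G}(\mathbb P_n-P)g\le2\lambda v+\frac{4H(r)}{\lambda n}+4\epsilon+16\sqrt{\frac{2M^{2-p}}n}\sum_{j=1}^Jr_j\sqrt{\frac{H(r_j)}{r_j^{2-p}}}.$$
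The function $\sqrt{H(x)/x^{2-p}}$ is nonincreasing, so the $j$th summand is at most twice its integral over $[r_j/2,r_j]$. This gives the integral term of (2). Finally, take $1/\lambda=2M+\sqrt{nv/H(r)}$, which is deterministic and satisfies $\lambda\le1/(2M)$. Then
$$2\lambda v+\frac{4H(r)}{\lambda n}\le6\sqrt{\frac{vH(r)}n}+\frac{8MH(r)}n.$$
Together with (S4), this proves (2). ∎

## S3 Proof of Corollary 3.2

Apply (2) with $r=s/4$ and any $\epsilon\in(0,s)$. In the integral, use $\sqrt{H(x)}\le\sqrt{\log2}+\sqrt{\mathbb E\log N(x)}$. Since $p=1+\kappa\ge1$, the contribution of $\sqrt{\log2}$ is at most $\sqrt{M^{1-\kappa}/n}$ times
$$32\sqrt{2\log2}\int_0^{s/8}x^{p/2-1}\,dx=32\sqrt{2\log2}\cdot\frac2p\Bigl(\frac s8\Bigr)^{p/2}\le32\sqrt{\log2}\;s^{p/2}\le27\,s^{p/2}.$$
It is therefore dominated by the first term of (3). The remaining integral has coefficient $32\sqrt2<46<60.34$ and upper limit $s/8<s/2$. The other terms of (2) are at most their counterparts in (3). Taking the infimum over $\epsilon$ completes the proof. ∎

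## S4 Proof of Theorem 3.5

**Lemma S4.1.** Let $L,B>0$, and let $\mathcal D$ consist of at most $e^L$ measurable functions with an envelope $G$ such that $\|G\|_{L^m(P)}\le B$. If $m>2$, suppose also that $\|d\|_{L^2(P)}\le b$ for all $d\in\mathcal D$. If $m\le2$, put $b=0$. Then
$$\mathbb E\max_{d\in\mathcal D}(\mathbb P_n-P)d\le3B(L/n)^q+3b(L/n)^{1/2}.$$

*Proof.* For every real $y$,
$$y\le(y\wedge1)+|y|^m,\qquad e^{y\wedge1}\le1+y+|y|^p.$$
For $|y|\le1$, the second inequality follows from $e^y\le1+y+y^2$. Otherwise, its right side is at least $1$ when $y<-1$ and at least $3$ when $y>1$.

For $\lambda>0$, let $Y_d=\mathbb P_n(\lambda d\wedge1)-\lambda Pd$. The first inequality gives $\lambda(\mathbb P_n-P)d\le Y_d+\lambda^m\mathbb P_nG^m$. The second, with independence and $1+z\le e^z$, gives $\mathbb Ee^{nY_d}\le\exp(n\lambda^pP|d|^p)$. By (S1),
$$\lambda\,\mathbb E\max_d(\mathbb P_n-P)d\le\frac Ln+\lambda^p\max_dP|d|^p+(\lambda B)^m.$$
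Take $1/\lambda=B(n/L)^{1/m}+b(n/L)^{1/2}$. Each of the three terms on the right is then at most $L/n$, and the claim follows. ∎

We now prove the theorem. Assume the right side of (4) is finite, and put $W=1/w$. If $m\le2$, omit every reference to $L^2(P)$ below and set $b_k=0$.

**Step 1. Nets.** Fix $\eta>0$. For integers $k\ge0$, define
$$
\begin{aligned}
a_k&=\eta4^{-k}+\operatorname{Leb}\{x\in(0,2R):1+\log\mathcal N(x,\mathcal F,L^\infty(w))\ge2^k\},\\
b_k&=\eta4^{-k}+\operatorname{Leb}\{x\in(0,2\sigma):1+\log\mathcal N(x,\mathcal F,L^2(P))\ge2^k\}.
\end{aligned}
$$
The two covering numbers are nonincreasing, and they equal $1$ from $2R$ and $2\sigma$ onward, respectively. So for $k\ge1$, their values at $a_k$ and $b_k$ are both less than $e^{2^k-1}$.

Intersect the balls of these two covers in pairs. Choose one function from each intersection that meets $\mathcal F$, and adjoin the negatives of the chosen functions. This gives a set $T_k\subseteq\mathcal F\cup(-\mathcal F)$ of size at most $e^{2^{k+1}}$. Each $g\in\mathcal F\cup(-\mathcal F)$ has some $\pi_kg\in T_k$ with
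$$|g-\pi_kg|\le2a_kW,\qquad\|g-\pi_kg\|_{L^2(P)}\le2b_k.$$
The same bounds hold for $k=0$ with $T_0=\{0\}$, because $a_0>2R$ and $b_0>2\sigma$.

For $z\ge0$, summing a geometric series gives
$$\sum_{k\ge0}2^{kq}\,\mathbb I(2^k\le1+z)\le\frac{(1+z)^q}{1-2^{-q}}\le\frac2q(1+z^q).$$
We integrate this inequality, and its version with exponent $1/2$, to obtain
$$\sum_{k\ge0}2^{kq}a_k\le\frac2qI_\infty(q)+2\eta,\qquad\sum_{k\ge0}2^{k/2}b_k\le4I_2(1/2)+2\eta. \tag{S8}$$
In particular, $a_k\to0$.

**Step 2. Chaining.** Let $S_k=\mathbb E\max_{g\in T_k}(\mathbb P_n-P)g$. Then $S_0=0$, and $\mathbb E^*\|\mathbb P_n-P\|_{\mathcal F}\le S_k+4a_kPW$ for every $k$. Lemma S4.1, applied to $\{g-\pi_kg:g\in T_{k+1}\}$ with $L=2^{k+2}$, gives
$$S_{k+1}\le S_k+6a_k\|W\|_{L^m(P)}\Bigl(\frac{2^{k+2}}n\Bigr)^q+6b_k\Bigl(\frac{2^{k+2}}n\Bigr)^{1/2}.$$
Sum over $k$, use (S8), and let $\eta\downarrow0$. This yields
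$$\mathbb E^*\|\mathbb P_n-P\|_{\mathcal F}\le\frac{12\cdot4^q}q\,\frac{\|W\|_{L^m(P)}}{n^q}\,I_\infty(q)+\frac{48}{\sqrt n}\,I_2(1/2),$$
with the last term absent when $m\le2$.

It remains to check that $12\cdot4^q/q\le48/\kappa$. If $m\ge2$, then $\kappa=1$ and $q\in[\frac12,1]$, where $4^q\le4q$ by convexity. If $m<2$, then $4^q\le2$ and $q=\kappa/(1+\kappa)\ge\kappa/2$. This proves (4). ∎
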